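# Opportunistic Routing with Near-Optimal Delay under Arbitrary Traffic in Single-Destination Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-delay routing to a single destination in a multi-hop network where each transmission is overheard by a random set of nodes. Reception statistics are known, acknowledgments are perfect, and transmissions do not interfere. Existing congestion-aware policies keep the queues stable in this model, but their delay can exceed the best possible by a factor polynomial in the number of nodes $D$.

We give a centralized online policy, multi-scale opportunistic routing with congestion diversity (M-ORCD), whose delay is near-optimal for every such network and every arrival sequence. It is compared with any policy that knows all future arrivals, but not future receptions, and leaves each node idle for an $\epsilon$ fraction of the time. The ratio of expected delays is $O(\epsilon^{-4}\log(1/\epsilon)\log(Dh/\epsilon))$, where $h$ is the largest expected transmission count of a shortest opportunistic route. The logarithm of $Dh$ multiplies only the time that the competing policy spends transmitting. Its waiting time is multiplied by $O(\epsilon^{-2})$, whatever the network. No online policy has a ratio $o(1/\epsilon)$.

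## I. Introduction

An opportunistic router chooses the next relay after learning which nodes received its transmission. ExOR [2] and the index policy of Lott and Teneketzis [3] choose the receiver closest to the destination, and so ignore congestion. DIVBAR [4] chooses by backlog. It is throughput optimal but ignores distance, and E-DIVBAR [4] adds the two criteria. Bhorkar, Naghshvar and Javidi [1] proposed D-ORCD, which ranks receivers by an estimate of draining time.

The stated goal of [1] is low delay. Its theoretical guarantee, like that of [5], is stability for a single destination, and the evidence on delay comes from simulation. This leaves the motivating question open: can a policy that does not know the traffic come close to the minimum delay on every network?

We answer this question for a single destination, in the resource augmentation framework of [6]. The traffic is arbitrary. Suppose that some policy which knows the traffic in advance, and uses each node at most a $1-\epsilon$ fraction of the time, has expected total delay $T^*$ and makes $X^*\le T^*$ transmissions in expectation. Then our policy, which is centralized, has expected total delay
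$$O\big(\epsilon^{-2}\,T^*+\epsilon^{-4}\log(1/\epsilon)\log(Dh/\epsilon)\,X^*\big).$$
The four policies named above lose a factor $\Omega(\sqrt D)$ in the same comparison.

M-ORCD tries to deliver each packet within time windows of doubling length. The difficulty is that one packet on a long route can obstruct many packets on short routes. With a common destination, the long packet can instead be diverted onto a short route that it obstructs. We show that, with spare capacity, each diversion displaces less than one packet, apart from error terms that can be summed. Displacement therefore does not accumulate over time scales. A second difficulty is that random receptions strand packets in the middle of the network. We control these packets through a small capacity budget shared by all scales.

We now compare with earlier work. Analyses of backpressure under arbitrary traffic [7], [8] bound the backlog in terms of the network size and the burstiness, and not in terms of the optimal delay. Khanna [9] obtains network-independent ratios for delay plus energy, for Poisson arrivals with known rates.

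For arbitrary arrivals, speed $1+\epsilon$ gives a constant ratio for total flow time on unrelated machines [10], [11], which is a one-hop problem. Multi-hop results for reliable links use more extra resources: speed 5 for gathering under interference [12], a constant speedup on trees [13], and logarithmic extra capacity for file transfers [14]. The closest result is that of Chen, Im and Petety [15], who obtain ratio $O(\epsilon^{-2})$ at speed $1+\epsilon$ for jobs served by a single-commodity generalized flow. That flow is deterministic and crosses the network instantly, and their analysis rests on supermodularity of the residual optimum. Our packets are stored and forwarded over random broadcast links, and our proof does not use supermodularity. We know of no earlier polylogarithmic ratio for opportunistic routing.

Several ingredients are borrowed. The routing recursion is that of [3]. Batching is standard for maximum flow time [16], as is the comparison of flows over time with static flows [17]. Frames of logarithmic length go back to [18]. Diversion is in the spirit of linking theorems for paths [19].

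Section II describes the model and the design. Section III implements the design slot by slot. Section IV gives two lower-bound examples, Section V states the guarantee, and Section VI concludes. The proofs of the guarantee are in the Appendix.

## II. Opportunistic Routing with Multi-Scale Congestion Diversity

### A. Network Model

We use the local broadcast model of [1], [3]. The nodes are $\Omega=\{1,\dots,D\}$, and $D$ is the destination. In each slot, each node may transmit one packet. A transmission by $i$ is received by a random set $S_i\ni i$ with a known, arbitrary law $P(S|i)$, independently of all other transmissions. After $S_i$ is observed, the packet is handed to one node of $S_i$. Packets are neither copied nor dropped, and buffers are unbounded.

Let $h_i$ be the least expected number of transmissions needed to bring one packet from $i$ to $D$. It is attained by the *shortest-route rule*, which hands the packet to the receiver $j$ with the least $h_j$ [3]. We assume $h=\max_i h_i<\infty$.

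The *traffic* is an arbitrary list of $n$ packets, each with an arrival slot and a source other than $D$. It is fixed before any randomness is drawn. The delay of a packet is the number of slots from its arrival to its delivery, both included. An *online* policy learns of a packet when it arrives.

**Definition 1.** A *reference policy with slack $\epsilon$* is a possibly randomized policy that knows the whole traffic, but no reception set before the corresponding transmission. At each node, its expected number of transmissions in any $w$ consecutive slots must be at most $(1-\epsilon)w+1$. We write $T^*$ for its expected total delay and $X^*$ for its expected number of transmissions.

Vectors and sums over nodes are indexed by $\Omega\setminus\{D\}$, and $|x|=\sum_i x_i$. A *potential* is such a vector $U$, extended by $U_D=0$. We write $\wedge,\vee$ for minimum and maximum, and
$$H_i(U)=U_i-\mathbb E\min_{j\in S_i}U_j$$
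for the largest expected drop of $U$ in one transmission from $i$.

Fix $0<\epsilon\le 1/2$. The policy uses the following constants.

| Symbol | Definition |
|---|---|
| $\delta$ | $\epsilon/8$ |
| $K$ | Least positive integer with $e^{\delta^2K}\ge D(2Kh)^3$ |
| $c$ | Planned load per node and round, $(1-2\delta)K$ |
| $b$ | Budget per node and round for stranded packets, $\delta K$ |
| $\Gamma,\ \Lambda$ | Penalties, $\Gamma=\delta^{-3}$ and $\Lambda=\Gamma+2$ |

Note that $K\ge\delta^{-2}$ and $K=O(\epsilon^{-2}\log(Dh/\epsilon))$.

### B. M-ORCD Design

Slots are grouped into *rounds* $0,1,2,\dots$ of $K$ slots each. We first describe a *virtual system*. In it, each packet is transmitted at most once per round, but a node may transmit any number of packets.

For $k\ge0$ and $m\ge2$, the rounds $J=[m2^k,(m+1)2^k)$ form a *window* of level $k$ and length $W_J=2^k$.

- The *catchment* of $J$ is the interval $[(m-2)2^k,(m-1)2^k)$.
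- The *parent* of $J$ is the level-$(k+1)$ window containing $J$, if there is one.
- The *successor* of $J$ is the level-$(k+1)$ window whose catchment contains that of $J$. It starts either $0$ or $W_J$ rounds after $J$ ends.

A packet arriving in round $t$ joins the *batch* of the level-0 window $\{t+2\}$. When a level-$k$ window $J$ starts, each packet of its batch is either *parked* or *launched*, and a launched packet receives label $k$. An undelivered packet that has label $k$ when $J$ ends is *stranded*. Parked and stranded packets join the batch of the successor of $J$, and wait for it where they are, without a label.

The *rule* of $J$ specifies three things.

1. For each node, the probability of launching a batch packet located there.
2. For each node and round, the probability that a packet with label $k$ is transmitted, and the law of its next holder given the reception set.
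3. For each label $l>k$, node, round and reception set $S$, the probability of *diverting* a just-transmitted packet with label $l$ to each $j\in S$. These probabilities sum to at most one. A diverted packet is handed to $j$ and its label becomes $k$.

A packet with label $l$ is transmitted according to the rule of the current level-$l$ window. The current windows of levels $0,\dots,l-1$ may then divert it, in this order, and the first diversion is final. If none does, the level-$l$ rule chooses the next holder. Every packet uses its own independent coins.

### C. Congestion Measure Computations

The rule of $J$ is chosen when $J$ starts. Windows that start together are treated from the highest level down.

The *forecast* of $J$ is the evolution of the virtual system during $J$ if windows of lower level were to launch and divert nothing. Let $a_J$ be the vector of expected numbers of batch packets at the nodes. For a candidate rule, define the following expectations in the forecast:

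- $r$ and $s$, the vectors of packets parked and stranded by $J$;
- $A$, the number of packets diverted by $J$, including those diverted to $D$;
- $\mu_i(t)$, the number of transmissions by $i$ in round $t$.

All these expectations are unconditional. They are computed from past arrivals and earlier rules, and not from the realized positions of packets.

For a rate vector $x\ge0$, let $\Theta(x)$ be the least transmission rate of a static flow that carries $x$ within the budget $b$. That is, $\Theta(x)$ is the minimum of $\sum_i u_i$ over $0\le u_i\le b$ and $y_{iSj}\ge0$ $(j\in S)$ such that
$$\sum_{j\in S}y_{iSj}=u_iP(S|i),\qquad u_j=x_j+\sum_{i,S}y_{iSj}\quad(j\ne D).\tag{1}$$
If there is no such flow, $\Theta(x)=\infty$. The rate already charged to the budget by longer windows is
$$\sigma_J=\sum_{J'\supsetneq J}s_{J'}/W_{J'}.$$
M-ORCD chooses a rule that minimizes
$$(1+\delta)|r|+\Lambda|s|-A+\Gamma\big[\Theta(\sigma_J+s/W_J)-\Theta(\sigma_J)\big]\tag{2}$$
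subject to $\mu_i(t)\le c$ for all $i$ and all $t\in J$. Ties are broken in a fixed way. We write $r_J,s_J,A_J$ for the resulting values. The flow in (1) is only an accounting device and is never executed.

Take as variables the expected numbers of packets that take each action at each label, node, round and reception set, together with $(u,y)$. Then (2) is a finite linear program, and a rule is recovered by normalizing these variables. Its size is polynomial in $D$, $W_J$, the number of levels in use, and the number of reception sets of positive probability.

The rules are deterministic functions of the traffic. Hence *the packets move independently in the virtual system*.

The dual of (2) provides prices $\beta_i(t)\ge0$ for transmissions and a potential $g\ge0$ for stranded packets. Number the rounds of $J$ from $0$ to $W_J-1$. The *congestion measure* of $J$ is given by $V_D\equiv0$, $V_i(W_J)=\Lambda+g_i$, and
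$$V_i(t)=\min\Big\{V_i(t+1),\ \beta_i(t)+\mathbb E\min_{j\in S_i}V_j(t+1)\Big\}.\tag{3}$$

**Remark 1.** By complementary slackness, the rule of $J$ hands a packet with label $k$ to a receiver of least congestion measure, as D-ORCD does. The differences are that each time scale has its own measure, and that the prices reflect packets which have not yet reached the node.

## III. Implementation Details

The virtual system respects the capacity of a node only in expectation. The real system follows it with one modification.

At the start of a round, each node counts its packets that are due for transmission. While there are at least $K$, it *evicts* a group of exactly $K$ of them. It transmits the remaining ones in the first $K-1$ slots of the round.

Evicted packets leave the window mechanism permanently and enter one network-wide first-in first-out list. In the last slot of each round, the first packet on the list is transmitted by its holder under the shortest-route rule. It stays first until it is delivered. The computation of the rules ignores evictions.

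This completes the definition of M-ORCD, which is an online policy.

## IV. Canonical Examples

Both examples use one-way links that never fail.

### A. Existing Policies

Take $m$ relays, each linked to the destination. For each pair of relays, add a source linked to both. Then $D=\Theta(m^2)$ and $h=2$.

Call a policy *myopic* if a source that receives one packet in slot 0, while the relays are empty, forwards it at once, with probabilities that do not depend on arrivals at other sources. ExOR, DIVBAR, E-DIVBAR and D-ORCD are myopic when ties are broken locally and routing tables are initialized on the empty network.

**Proposition 1.** *On this network, for every myopic policy there are a traffic and a reference policy with slack $1/2$ such that the myopic policy has expected total delay $\Omega(\sqrt D)\,T^*$.*

*Proof.* The forwarding probabilities of all sources sum to $m(m-1)/2$. So for some relay $v$, the probabilities of forwarding to $v$ sum to at least $(m-1)/2$. In slot 0, inject one packet at each of the $m-1$ sources linked to $v$. If $N$ of them go to $v$, the expected total delay is at least $\mathbb EN^2/2\ge(m-1)^2/8$. The reference policy sends each packet through its other relay. Each node then transmits at most once, and $T^*=2(m-1)$. ∎

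### B. The Need for Slack

The next example adapts a standard construction in flow-time scheduling [20].

**Proposition 2.** *There is a network of eight nodes on which, for $\epsilon=1/m$, every online policy has expected total delay $\Omega(1/\epsilon)\,T^*$ for some traffic and some reference policy with slack $\epsilon$.*

*Proof.* Let $m$ be large. Relays 1, 2 and 3 are linked to the destination. Two left sources are linked to relays 1 and 2, and two right sources to relays 2 and 3. Inject $m$ packets at each source in slot 0. At most $3(m+1)$ packets are delivered by the end of slot $m+1$. By symmetry, assume that at least $(m-3)/2$ left packets remain in expectation.

Call a slot *silent* if it is congruent to $-1$ modulo $m$. During the next $\lfloor m^2/8\rfloor$ slots, inject one packet at each of relays 1 and 2 in every slot that is not silent. Left packets and new packets together leave at rate at most two, and at most $m/8+1$ of these slots are silent. So the expected backlog stays above $m/4-4$, and the expected total delay is $\Omega(m^3)$.

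The reference policy idles in silent slots. It delivers all left packets through relays 1 and 2 by the end of slot $m+1$, and each new packet on arrival. It delivers the right packets through relay 3 within $O(m)$ slots. Thus $T^*=O(m^2)$. ∎

## V. Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any single-destination network as in Section II-A, any $0<\epsilon\le1/2$, any traffic, and any reference policy with slack $\epsilon$. Then the expected total delay of M-ORCD is at most*
$$\frac{C}{\epsilon^{2}}\Big(T^*+K\log(1/\epsilon)\,X^*\Big),\qquad K=O\big(\epsilon^{-2}\log(Dh/\epsilon)\big).$$
*In particular, it is $O(\epsilon^{-4}\log(1/\epsilon)\log(Dh/\epsilon))\,T^*$.*

The proof is given in the Appendix.

**Remark 2.** The network enters the bound only through $K$, and the size of $K$ is dictated by the evictions of Section III. Whenever $T^*\ge KX^*$, the ratio is $O(\epsilon^{-2}\log(1/\epsilon))$, independently of the network. This holds if the reference policy is sufficiently congested, or if each of its transmissions costs the packet a whole round.

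**Remark 3.** For random traffic that is independent of the receptions, Theorem 1 applies conditionally on the traffic. No stationarity is needed.

In the setting of [1], arrivals are i.i.d. and bounded. Suppose their rates lie in the interior of $1-\epsilon$ times the stability region. For the arrivals of the first $T$ slots, consider the reference policy that uses each slot independently with probability $1-\epsilon$. It runs DIVBAR until slot $T$ and then delivers the remaining packets one at a time. The quadratic drift inequality for DIVBAR [4] shows that its backlog vector satisfies $\sum_{t<T}\mathbb E|Q(t)|=O(T)$ and $\mathbb E|Q(T)|^2=O(T)$. Hence $\mathbb ET^*=O(T)$. Since M-ORCD is online, its time-average expected backlog is bounded.

## VI. Conclusions and Discussions

For a single destination and any fixed slack, one online policy achieves the minimum expected delay up to a factor $O(\log(Dh))$, for all topologies, reception laws and arrival sequences.

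Unlike D-ORCD, the policy is centralized, and we have not charged for computing or distributing its rules. Whether local message passing can give the same guarantee is open. We also do not know whether the logarithm is necessary, or the correct power of $1/\epsilon$. Finally, diversion requires a common destination, and our analysis does not cover several destinations or interference.

## Appendix

### A. Proof of Theorem 1

We may assume $T^*<\infty$, so that $n\le X^*\le T^*$. Put $L=1+\ln(\Lambda+\Gamma)=O(\log(1/\epsilon))$. Since $\delta\le1/16$, we have $17L\le\delta^{-2}$, that is, $\Gamma\ge17L/\delta$.

Fix an integer $z$ and let $\mathcal J$ be the finite set of windows inside $[0,2^z)$. Every window that meets this interval belongs to $\mathcal J$. Define
$$\sigma(t)=\sum_{J\ni t}\frac{s_J}{W_J},\qquad Y=\sum_{t<2^z}\Theta(\sigma(t)),\qquad Z=\sum_{J\in\mathcal J}W_J\big(|r_J|+|s_J|\big).$$
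We measure how far the batch of $J$ is from being statically routable by
$$\Xi_J=\max_{0\le U\le1}\Big\{\langle a_J,U\rangle-(1-4\delta)KW_J\sum_i\Big(H_i(U)-\frac L{W_J}\Big)^+\Big\},$$
where $U$ ranges over potentials.

Let $R$ be the expected total number of rounds that packets spend in the virtual system, counting the rounds of arrival and delivery. The proof rests on four lemmas.

**Lemma 1.** *Every program (2) has a finite optimum. Moreover:*

*(a) Under the idle rule, which launches and diverts nothing, the forecast of $J$ has $\mu_i(t)\le c$.*

*(b) In the virtual system, each node makes at most $c$ transmissions per round in expectation. The expected vectors of packets parked and stranded by $J$ are at most $r_J$ and $s_J$.*

*(c) $\sum_{J\in\mathcal J}W_JA_J\le Z$ and $\sum_{J\in\mathcal J}W_J|a_J|\le n+2Z$.*

**Lemma 2.** *The optimum of (2) is at most $(1+\delta)\Xi_J+\Gamma W_J|\sigma_J|$.*

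**Lemma 3.**
$$\sum_{J\in\mathcal J}W_J\Xi_J\le\frac\delta8\sum_{J\in\mathcal J}W_J|a_J|+\frac{2T^*}{\delta K}+\frac{16L}{\delta}(X^*+Y).$$

**Lemma 4.** *The expected total delay of M-ORCD is at most $33KR$.*

Multiply the inequality of Lemma 2 by $W_J$ and sum over $\mathcal J$. For each round $t$, the increments of $\Theta$ over the windows containing $t$ telescope to $\Theta(\sigma(t))$. So the last term of (2) contributes $\Gamma Y$.

A window $J'$ contains $W_{J'}/2^k$ windows of each lower level $k$. Therefore
$$\sum_JW_J^2|\sigma_J|=\sum_{J'}|s_{J'}|\sum_{k:\,2^k<W_{J'}}2^k\le\sum_{J'}W_{J'}|s_{J'}|.$$
Using $\Lambda\ge\Gamma+1+\delta$, Lemma 1(c) and Lemma 3, we obtain
$$\delta Z+\Gamma Y\le(1+\delta)\sum_JW_J\Xi_J\le\frac\delta4(n+2Z)+\frac{3T^*}{\delta K}+\frac{17L}\delta(X^*+Y).$$
Both $Y$ and $Z$ are finite, and $\Gamma\ge17L/\delta$. It follows that
$$Z\le\frac n2+\frac{6T^*}{\delta^2K}+\frac{34LX^*}{\delta^2}.\tag{4}$$

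A packet spends two rounds before its first window. Each later round of its life is of one of two kinds. Either it lies in the window whose batch the packet last took part in, or it lies in the gap after a window $J$ that parked or stranded the packet. Such a gap has at most $W_J$ rounds. By Lemma 1, the rounds before $2^z$ therefore contribute at most $2n+(n+2Z)+Z$ to $R$.

The bound (4) does not depend on $z$. Letting $z\to\infty$ gives
$$R\le5n+\frac{18T^*}{\delta^2K}+\frac{102LX^*}{\delta^2}.$$
Lemma 4 and $n\le X^*$ complete the proof. ∎

### B. Proof of Lemma 1

Draw all coins and reception sets of each packet in advance, and use them both in the virtual system and in the forecasts. During a level-$k$ window $J$, a packet with label at least $k$ follows the forecast of $J$ until a window of lower level diverts it. It then cannot regain a label of $k$ or more before $J$ ends. We call this the *coupling property*.

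We proceed by induction in the order in which the rules are chosen. If $J$ has no parent, no packet has a higher label during $J$, and $\sigma_J=0$.

Suppose $J$ has a parent. The packets with label above $k$ at the start of $J$ have so far followed the forecast of the parent, and under the idle rule they continue to do so. That forecast has loads at most $c$, which proves (a). Also $\Theta(\sigma_J)<\infty$, because the parent's objective was finite.

In both cases the idle rule is feasible and has a finite objective, since it gives $s=0$. The objective is bounded below, so (2) has a finite optimum.

The forecast of a level-0 window is exact, which gives the load bound in (b). The rest of (b) follows from the coupling property.

For (c), fix a level $k$. Consider a packet that a level-$k$ window $J$ diverts in its forecast. In the virtual system, this packet starts $J$ with a label above $k$, and during $J$ it is diverted by $J$ or by a window of lower level.

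A packet can move from levels at most $k$ to a higher level only by being parked or stranded by a level-$k$ window. So each such diversion is preceded by its own event of this kind. By (b),
$$\sum A_J\le\sum\big(|r_J|+|s_J|\big),$$
where both sums are over the level-$k$ windows of $\mathcal J$. Multiplying by $2^k$ and summing over $k$ gives the first inequality of (c).

The level-0 batches hold at most $n$ packets in total. Every other batch consists of the packets parked or stranded by two earlier windows of half the length. With (b), this gives the second inequality. ∎

### C. Proof of Lemma 2

We drop the subscript $J$. The function $H_i$ is nonnegative, convex and positively homogeneous. It also satisfies
$$H_i(U)=H_i(U\wedge\kappa)+H_i\big((U-\kappa)^+\big)\qquad(\kappa\ge0),\tag{5}$$
$$H_i(U\vee U')\le H_i(U)\qquad\text{if }U_i\ge U_i'.\tag{6}$$
Identity (5) holds because a minimum commutes with nondecreasing functions, and (6) is immediate from the definition.

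*Step 1: duality.* Attach a multiplier $Wg_j$ to the second equation of (1) for each $j$, and put
$$\Psi(g)=bW\sum_i\big(H_i(g)-\Gamma/W\big)^+.$$
Under the remaining constraints on $(u,y)$, the minimum of
$$\Gamma\sum_iu_i+W\sum_jg_j\Big(x_j+\sum_{i,S}y_{iSj}-u_j\Big)$$
equals $W\langle g,x\rangle-\Psi(g)$. Hence, for every potential $g$,
$$\Gamma\Theta(x)\ge W\langle g,x\rangle-\Psi(g).\tag{7}$$
By strong duality for (2), there are $\beta\ge0$ and $g$ such that, for *every* rule, feasible or not, the optimum of (2) is at most
$$\begin{aligned}&(1+\delta)|r|+\sum_i(\Lambda+g_i)s_i-A+\sum_{i,t}\beta_i(t)\big(\mu_i(t)-c\big)\\&\quad+\big[W\langle g,\sigma\rangle-\Psi(g)-\Gamma\Theta(\sigma)\big].\end{aligned}\tag{8}$$
By (5) with $\kappa=0$, replacing $g$ by $g^+$ does not decrease (8). So we may assume $g\ge0$.

Identity (5) also gives $\Psi(g)\ge\Psi(g\wedge\Gamma)+\Psi((g-\Gamma)^+)$. Apply (7) to $x=\sigma$ and the potential $(g-\Gamma)^+$. This bounds the bracket in (8) by $W\langle g\wedge\Gamma,\sigma\rangle-\Psi(g\wedge\Gamma)$. Put $G=(g\wedge\Gamma)/\Gamma$. Since $b\Gamma\ge c$ and $L\ge1$, the bracket is at most
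$$\Gamma W|\sigma|-cW\sum_i\big(H_i(G)-L/W\big)^+.\tag{9}$$

*Step 2: a test rule.* Define $V$ by (3), and put
$$U(t)=V(t)\wedge1,\qquad\zeta_i(t)=\min\{\beta_i(t),\,H_i(U(t+1))\}.$$
Consider the following rule.

- A batch packet at $i$ is launched if and only if $V_i(0)<1$.
- Packets with label $k$ take the minimizing actions in (3).
- A higher-label packet transmitted in round $t$ is diverted if some receiver $j$ has $V_j(t+1)<1$. It goes to a receiver with the least such value.

A packet with label $k$ that is at $i$ before round $t$ contributes $V_i(t)$ in expectation, from then on, to the first line of (8). So the batch contributes at most $(1+\delta)\langle a,U(0)\rangle$.

Now take one transmission of a higher-label packet from $i$ in round $t$. Charge to it its price and, if the packet is diverted, the term $-1$ and the packet's whole future contribution. The expected charge is
$$\beta_i(t)-\mathbb E\Big(1-\min_{j\in S_i}V_j(t+1)\Big)^+\le\beta_i(t)-H_i(U(t+1))\le\beta_i(t)-\zeta_i(t).$$
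The right side is nonnegative. Diversions only remove higher-label packets, so by Lemma 1(a) there are at most $c$ such transmissions at $(i,t)$ in expectation. The first line of (8) is therefore at most
$$(1+\delta)\langle a,U(0)\rangle-c\sum_{i,t}\zeta_i(t).\tag{10}$$

*Step 3: a static potential.* By (3), $V_i(t)$ is nonnegative and nondecreasing in $t$, and
$$H_i(V(t+1))\le\beta_i(t)+V_i(t+1)-V_i(t).$$
For $0\le x\le v$ we have $(v\wedge1)-(x\wedge1)\le(v-x)/(1\vee v)$. Consequently
$$H_i(U(t+1))\le\zeta_i(t)+\frac{V_i(t+1)-V_i(t)}{1\vee V_i(t+1)}.$$
If $g_i<\Gamma$, the fractions sum over $t$ to at most $\int_0^{\Lambda+\Gamma}dx/(1\vee x)=L$. Let $\bar U=W^{-1}\sum_{t=1}^WU(t)$. By convexity,
$$W\big(H_i(\bar U)-L/W\big)^+\le\sum_t\zeta_i(t)\qquad\text{whenever }g_i<\Gamma.\tag{11}$$

Put $\hat U=\bar U\vee G$, so that $U(0)\le\hat U\le1$. If $G_i\ge\bar U_i$, then (6) gives $H_i(\hat U)\le H_i(G)$. Otherwise (6) gives $H_i(\hat U)\le H_i(\bar U)$, and (11) applies because $G_i<1$. In both cases
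$$W\big(H_i(\hat U)-L/W\big)^+\le\sum_t\zeta_i(t)+W\big(H_i(G)-L/W\big)^+.$$
Adding (9) and (10), we find that the optimum of (2) is at most
$$(1+\delta)\langle a,\hat U\rangle-cW\sum_i\big(H_i(\hat U)-L/W\big)^++\Gamma W|\sigma|.$$
Since $c\ge(1+\delta)(1-4\delta)K$, the lemma follows. ∎

### D. Proof of Lemma 3

Put $\eta=\delta/8$. Fix $J\in\mathcal J$, of length $W$, and a potential $0\le U\le1$. Let $\pi_i=(H_i(U)-L/W)^+$.

*One packet.* Consider a packet that starts at $i$ and is moved without knowledge of future receptions. Suppose it is transmitted $\ell<\infty$ times in expectation. Observe it until its delivery or a given deadline, which may be infinite. Let $N_j$ be the expected number of observed transmissions from $j$, and let $f$ be the probability of missing the deadline.

Each transmission from $j$ lowers the value of $U$ at the packet's position by at most $H_j(U)\le\pi_j+L/W$ in conditional expectation. Hence $U_i\le\sum_jN_j\pi_j+L\ell/W+f$. Since $U_i\le1$,
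$$(U_i-\eta)^+\le\sum_jN_j\pi_j+f+\mathbf 1\{L\ell>\eta W\}.\tag{12}$$

*The batch.* Write $J'\prec J$ if $J'$ has lower level than $J$ and its catchment lies in that of $J$. Every such $J'$ lies within the $2W$ rounds before $J$. Let $a_J^0$ count the arrivals during the catchment of $J$, by source. Since $r_{J'}\le a_{J'}$, Lemma 1(b) and induction on the level give
$$a_J\le a_J^0+\sum_{J'\prec J}s_{J'}.$$
Therefore
$$\langle a_J,U\rangle\le\eta|a_J|+\Big\langle a_J^0+\sum_{J'\prec J}s_{J'},\ (U-\eta)^+\Big\rangle.\tag{13}$$

*Arrivals.* Let $d_p$ be the delay of packet $p$ under the reference policy, and $\ell_p$ its expected number of transmissions. Apply (12) to each packet counted by $a_J^0$, as moved by the reference policy and observed for its first $\lfloor\delta KW\rfloor$ slots. Then $f=\Pr(d_p>\delta KW)$.

All the observed transmissions fall in an interval of at most $(1+\delta)KW$ slots. By Definition 1, the sum of $N_j$ over these packets is at most
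$$(1-8\delta)(1+\delta)KW+1\le(1-6\delta)KW.$$

*Stranded packets.* For each round $t$, fix an optimal flow $(u,y)$ for $\Theta(\sigma(t))$. It defines a stationary rule which, at node $i$ and given $S$, forwards to $j$ with probability $y_{iSj}/(u_iP(S|i))$. Iterating the second equation of (1) shows that a mass $\sigma(t)$ of packets following this rule makes at most $u_j\le b$ transmissions from $j$ in expectation. Let $\ell_i(t)$ be the expected number of transmissions of such a packet started at $i$. Then
$$\sum_i\sigma_i(t)\ell_i(t)\le\Theta(\sigma(t)).\tag{14}$$

Split each $s_{J'}$ into equal parts $s_{J'}/W_{J'}$, one for each $t\in J'$. Apply (12) to the part for $t$, with the stationary rule of round $t$ and no deadline, so that $f=0$. For a given $t$, the parts sum to at most $\sigma(t)$. At most $2W$ rounds $t$ occur. So the total weight of $\pi_j$ is at most $2bW=2\delta KW$.

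*Summation.* In the resulting bound on (13), each $\pi_j$ has weight at most $(1-4\delta)KW$. This is the weight subtracted in the definition of $\Xi_J$. Thus
$$\begin{aligned}\Xi_J\le{}&\eta|a_J|+\sum_p\Big(\Pr(d_p>\delta KW)+\mathbf 1\{L\ell_p>\eta W\}\Big)\\&+\sum_{J'\prec J}\sum_{t\in J'}\sum_i\frac{s_{J',i}}{W_{J'}}\,\mathbf 1\{L\ell_i(t)>\eta W\},\end{aligned}$$
where $p$ ranges over the arrivals in the catchment of $J$.

Each packet $p$ and each window $J'$ occurs in this bound for at most one $J$ of each level. Multiply by $W$, sum over $\mathcal J$, and use $\sum_{k\ge0}2^k\mathbf 1\{2^k<x\}\le2x$. The terms with $d_p$ give at most $2T^*/(\delta K)$, and those with $\ell_p$ at most $2LX^*/\eta$. By (14), those with $\ell_i(t)$ give at most $2LY/\eta$. ∎

### E. Proof of Lemma 4

Couple the two systems so that each packet follows its virtual trajectory until it is evicted, and uses fresh receptions afterwards. The virtual trajectories are independent. Let $\bar\mu_i(t)\le c$ be the expected number of virtual transmissions by $i$ in round $t$. Then $\sum_{i,t}\bar\mu_i(t)\le R$. Put
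$$\alpha=\frac1{2Kh},\qquad q=\lceil\delta K\rceil,\qquad\nu_t=\sum_i\Big(\frac{\bar\mu_i(t)}{(1-\delta)K}\Big)^q.$$
Since $c\le(1-\delta)^2K$, each summand is at most $e^{-\delta^2K}\bar\mu_i(t)/c$. The choice of $K$ therefore gives
$$\nu_t\le\alpha^3\le\alpha/2,\qquad\sum_t\nu_t\le\alpha^3R.\tag{15}$$

*Number of evictions.* Let $F$ be the number of groups evicted during an interval $I$ of rounds, and let $\nu(I)=\sum_{t\in I}\nu_t$. A *witness* consists of a node, a round of $I$, and a set of $q$ packets that the node transmits in that round of the virtual system.

Evicted groups are disjoint. So there are at least $m!\binom Fm\binom Kq^m$ ordered $m$-tuples of witnesses with disjoint packet sets. By independence, the expected number of such tuples is at most $\big(\sum_{i,\,t\in I}\bar\mu_i(t)^q/q!\big)^m$. Since $q!\binom Kq\ge((1-\delta)K)^q$, we get $\mathbb E\binom Fm\le\nu(I)^m/m!$. Summing over $m$ gives $\mathbb E2^F\le e^{\nu(I)}$.

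*Work brought by evictions.* Let $\tau$ be the number of transmissions needed by an evicted packet. From every node, the expected remaining number is at most $h$. Also
$$\tau^m\le m!\sum_{0\le t_1\le\dots\le t_m}\mathbf 1\{t_m<\tau\}.$$
The Markov property gives $\mathbb E\tau^m\le m!\,h^m$, and hence $\mathbb Ee^{\alpha\tau}\le(1-\alpha h)^{-1}$.

Given the evictions, these numbers are independent, and $(1-\alpha h)^{-K}\le2$. Let $B(I)$ be their sum over the packets evicted during $I$. Then
$$\mathbb Ee^{\alpha B(I)}\le\mathbb E2^F\le e^{\nu(I)}.\tag{16}$$

*The list.* The list is served once per round. Just after the evictions of round $t$, its unfinished work is
$$w_t=\max_{0\le m\le t}\big(B([t-m,t])-m\big).$$
This also bounds the number of packets on the list. For $x\ge0$ we have $(x-m)^+\le\alpha^{-1}e^{-\alpha m}(e^{\alpha x}-1)$. Using (16), then $e^\nu-1\le\nu e^\nu$ and the first part of (15),
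$$\mathbb Ew_t\le\frac1\alpha\sum_{m=0}^te^{-\alpha m}\big(e^{\nu([t-m,t])}-1\big)\le\frac2\alpha\sum_{m=0}^te^{-\alpha m/2}\,\nu([t-m,t]).$$
Summing over $t$ and using the second part of (15),
$$\sum_t\mathbb Ew_t\le\frac{2}{\alpha\,(1-e^{-\alpha/2})^2}\sum_t\nu_t\le\frac{32}{\alpha^3}\sum_t\nu_t\le32R.$$
In expectation, packets thus spend at most $32R$ rounds on the list and at most $R$ rounds off it. Each round has $K$ slots. ∎
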